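\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem*{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Elearn}{\mathcal{E}_{\mathrm{learning}}}
\newcommand{\Esol}{\mathcal{E}_{\mathrm{solver}}}
\newcommand{\hmu}{\hat\mu}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wick}[1]{{:}#1{:}}

\title{let the labels talk: learning a Bayesian inverse operator\\ from its conditional means alone}
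\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data-regularized operator learning trains on pairs made of a measurement and its regularized reconstruction. We show that for Bayesian regularization the measurements can be discarded. We consider a known forward map on a compact parameter set, Gaussian noise of known level, and reconstructions that are conditional means under the true but unknown prior. When the forward map is nonlinear, the conditional mean of the noise-free measurement is stored with each reconstruction. We prove that the distribution of these outputs determines the inverse operator, with a stability constant independent of the forward map, the noise level and the dimensions. Any two priors are at least as easy to distinguish from the outputs as from the measurements. The operator can be learned by a convex program over priors that has no tuning parameter. Suppose that the range of the forward map lies in an ellipsoid with semi-axes of order $j^{-\alpha}$, where $\alpha>1/2$. At a fixed noise level, the mean squared error from $n$ outputs is then at most $n^{-(2\alpha+1)/(2\alpha+2)+o(1)}$, uniformly over all priors and discretizations. We prove that this exponent is optimal, and that the measurements alone admit no uniform rate.
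\end{abstract}

\section{Introduction}
Inverse problems for partial differential equations (PDEs) ask for a coefficient, a source or an initial state, given indirect observations of a solution. After discretization, the observation takes the form
\begin{equation}\label{eqn:model}
m=f(a)+\sigma\xi,\qquad \xi\sim N(0,I_{d_m}),
\end{equation}
where $a\in\Acal\subset\Rbb^{d_a}$ is the parameter of interest and $f:\Acal\to\Rbb^{d_m}$ is the forward map. The map $f$ is usually smoothing and need not be injective, so its inversion requires prior information. Tikhonov regularization supplies this information through a penalty. Bayesian inference supplies it through a prior $\mu_0$, and the reconstruction with the least mean squared error is then the conditional mean (CM)
\[
f^{-1}_{\mathrm{reg}}(m)=\Ebb[a\mid m],\qquad a\sim\mu_0 .
\]

Operator learning replaces such a reconstruction procedure by a trained surrogate. In the data-regularized operator learning (DaROL) method of Chen, Wang and Yang \cite{darol}, the surrogate is fitted to pairs $(m_i,\hat a_i)$ with $\hat a_i=f^{-1}_{\mathrm{reg}}(m_i)$. Their premise is that the data can carry the regularization. Their error analysis uses only the Lipschitz continuity of $f^{-1}_{\mathrm{reg}}$, and its exponent deteriorates with $d_m$. This is unavoidable for general Lipschitz operators, while holomorphic operators can be learned at algebraic rates \cite{tour,hoang}. Posterior expectations depend holomorphically on the data \cite{herrmann}, and neural operators can approximate the inverse map of electrical impedance tomography \cite{dehoop}. The learning guarantees in this literature use both the inputs and the outputs of the operator.

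In many applications the two are not available together. Self-supervised learning \cite{tachella} and empirical Bayes methods \cite{kw,saha,chenwu} use the measurements only, and for a single forward map they cannot see its kernel without further assumptions. Imaging archives often present the opposite situation: the reconstructions are kept and the raw measurements are not. Treating reconstructions as ground truth causes bias \cite{shimron}. Even exact conditional means are less dispersed than the parameters that they estimate \cite{louis,liang}, and more data do not remove this discrepancy.

We therefore test the premise of DaROL in its strongest form. \emph{Do the regularized labels, with no measurements and no ground truth, determine the operator that produced them?} For a general operator the answer is no, since the output distribution does not say which input went to which output. We show that the answer is yes for conditional means under the true prior, and we find the optimal learning exponent. Throughout, $f$, $\sigma$ and the compact set $\Acal$ are known. For nonlinear $f$, each label also contains $\Ebb[f(a)\mid m]$.

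Our argument builds on several earlier ideas. Gribonval and Machart \cite{gribonval,machart} showed that, for linear $f$, the CM solves a Tikhonov problem with a modified penalty. We write this penalty in an entropic form related to maximum entropy on the mean \cite{gamboa} and to martingale Schr\"odinger bridges \cite{nutz}. The closest identifiability result that we know is the moment measure theorem \cite{moment}, which recovers a convex function $\psi$, up to translation, from the law of $\nabla\psi$ under $e^{-\psi}$. For denoising, the CM is a backward step of the heat flow \cite{sonoda}, which suggests undoing it by a step of the scheme in \cite{jko}. Our starting point is that the Tikhonov penalty, correctly normalized, can serve as a \emph{training loss}. Its differences at a reconstruction dominate the log-likelihood ratio of the discarded measurement.

\paragraph{Main Contributions.} In the setting just described, we prove the following.
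\begin{itemize}
\item \textbf{The outputs determine the operator.} The mean squared distance between two CM operators is at most $5\,\mathrm{diam}(\Acal)^2$ times the squared Hellinger distance between their output distributions. The outputs also distinguish any two priors at least as well as the measurements do (Theorem \ref{thm:ident}).
\item \textbf{A learning method.} We select the prior whose penalty is smallest on the stored outputs. If the true prior belongs to a Lipschitz generative model with $W$ weights, the error is of order $W/n$. The noise level, the measurement dimension and the Lipschitz constants enter only through a logarithmic factor (Theorem \ref{thm:param}).
\item \textbf{The optimal exponent.} Suppose that $f$ is smoothing of order $\alpha>1/2$ and that $\sigma$ is fixed. With no restriction on the prior, the error is at most $n^{-(2\alpha+1)/(2\alpha+2)+o(1)}$, independently of the discretization (Theorem \ref{thm:upper}). No method based on the outputs has a better exponent over this class of problems (Theorem \ref{thm:lower}). For impedance tomography with conductivity known near the boundary, the bound is $n^{-1+o(1)}$ (Corollary \ref{cor:eit}).
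\end{itemize}

\paragraph{Organization.} Section \ref{sec:method} introduces the method and proves identifiability. Section \ref{sec:error} states the upper and lower bounds on the learning error. Their proofs are in the Appendix.

\paragraph{Notations.} The Euclidean norm is $\|\cdot\|$, and the Frobenius (Hilbert--Schmidt) norm is $\|\cdot\|_F$. We write $\KL$ for relative entropy, $\TV\in[0,1]$ for total variation, and $H^2(P,Q)=1-\int\sqrt{dP\,dQ}$. We identify absolutely continuous laws with their densities. The sample size satisfies $n\ge3$.

\section{Operator learning from regularized outputs}\label{sec:method}
\subsection{Preliminaries}
The following assumption holds throughout.
\begin{assumption}\label{ass:basic}
The set $\Acal\subset\Rbb^{d_a}$ is compact with diameter $D>0$, the map $f$ is continuous, and $\sigma>0$. The learner knows $\Acal$, $f$ and $\sigma$. The prior $\mu_0$ is an unknown probability measure on $\Acal$.
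\end{assumption}
For a prior $\mu$, let $\rho_\mu$ be the density of $m$ in \eqref{eqn:model}, let $\mu^m$ be the posterior, and put
\[
g_\mu(m)=\int_\Acal a\,d\mu^m(a).
\]
Our target is $f^{-1}_{\mathrm{reg}}=g_{\mu_0}$. We abbreviate the subscript $\mu_0$ to $0$.
\begin{definition}[Record]
The \emph{record} of a probability measure $q$ on $\Acal$ is
\[
\bar q=(\hat a,\hat f)=\Big(\int a\,dq,\ \int f\,dq\Big).
\]
We write $x_\mu(m)$ for the record of $\mu^m$, and $\nu_\mu$ for the law of $x_\mu(m)$ when $m\sim\rho_\mu$.
\end{definition}
If $f(a)=Aa$, then $\hat f=A\hat a$, so a record is just a reconstruction. If $f$ is a linear observation of a PDE solution, then $\hat f$ is determined by the conditional mean of that solution.

\subsection{Regularization of the training data}
Let $m_1,\dots,m_n$ be i.i.d.\ with density $\rho_0$. The learner receives only
\[
\Scal_{\mathrm{out}}=\{x_i=x_0(m_i)\ |\ i=1,\dots,n\}.
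\]
Our upper bounds also allow an inexact solver that stores $x_i=\bar q_i$, where $q_i$ is any random approximation of the posterior. We measure its error by
\[
\Esol=\Ebb\,\frac1n\sum_{i=1}^n\KL(q_i\|\mu_0^{m_i}),
\]
which is zero for exact records. Table \ref{tab} compares $\Scal_{\mathrm{out}}$ with two other kinds of data.

\begin{table}[htp]
\centering
\begin{tabular}{c|c|c|c}
Stored data & Measurements $m_i$ & Records $x_i$ & True parameters $a_i$\\ \hline
determine $f^{-1}_{\mathrm{reg}}$ for every $f$ & No & Yes, Theorem \ref{thm:ident} & Yes\\ \hline
worst-case squared error & order $1$ & $n^{-\frac{2\alpha+1}{2\alpha+2}+o(1)}$ & $O(n^{-1})$\\
 & Theorem \ref{thm:lower} & Theorems \ref{thm:upper} and \ref{thm:lower} & importance sampling \cite{agapiou}
\end{tabular}
\caption{Learning the CM operator with a known forward map. The errors are taken over all priors and dimensions under Assumption \ref{ass:smooth}, with $\alpha$, $\kappa$ and $D$ fixed.}\label{tab}
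\end{table}

\subsection{Proposed method}
\begin{definition}[Penalty of a prior]
For a prior $\mu$ and a record $x=(\hat a,\hat f)$, let
\begin{equation}\label{eqn:penalty}
\Rcal_\mu(x)=\inf_{q:\ \bar q=x}\Big\{\KL(q\|\mu)+\frac1{2\sigma^2}\int\|f-\hat f\|^2dq\Big\}\in[0,\infty].
\end{equation}
\end{definition}
Given a class $\Pcal$ of priors, let $\hmu\in\Pcal$ be any measurable choice with
\begin{equation}\label{eqn:train}
\sum_{i=1}^n\Rcal_{\hmu}(x_i)\le\inf_{\mu\in\Pcal}\sum_{i=1}^n\Rcal_\mu(x_i)+1 .
\end{equation}
The learned operator is $g_{\hmu}$. No measurement appears in \eqref{eqn:train}.

Relative entropy is jointly convex and weakly lower semicontinuous, and $\Acal$ is compact. Hence $\Rcal_\mu(x)$ is convex in $\mu$ and lower semicontinuous in $(\mu,x)$. When $\Pcal$ contains all priors, \eqref{eqn:train} is therefore a convex program with a minimizer.

\begin{remark}
The minimizer can be chosen so that $g_{\hmu}$ is a softmax network with one hidden layer. Let $r_i\hmu$ attain \eqref{eqn:penalty} at $x_i$. Apply Tchakaloff's theorem \cite{bayer} to the functions $1$, $r_i$, $r_ia$, $r_if$ and the integrand of the total objective. This gives a minimizer with at most $n(1+d_a+d_m)+2$ atoms $a_j$, of weights $w_j$. Its CM is
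\[
g_{\hmu}(m)=\sum_j a_j\,\mathrm{softmax}_j\Big(\log w_j+\frac{\ip{f(a_j)}{m}}{\sigma^2}-\frac{\|f(a_j)\|^2}{2\sigma^2}\Big).
\]
We make no claim about the running time of the program.
\end{remark}

\subsection{The Tikhonov form of the conditional mean}
For a record $x$ and a measurement $m$, define
\[
\Delta_\mu(x,m)=\inf_{q:\ \bar q=x}\KL(q\|\mu^m).
\]
\begin{lemma}\label{lem:identity}
For every prior $\mu$, record $x=(\hat a,\hat f)$ and measurement $m$,
\begin{equation}\label{eqn:identity}
\frac{\|\hat f-m\|^2}{2\sigma^2}+\Rcal_\mu(x)=\Delta_\mu(x,m)-\log\rho_\mu(m)-\frac{d_m}2\log(2\pi\sigma^2).
\end{equation}
Moreover, $\Delta_\mu(x_\mu(m),m)=0$, and
\begin{equation}\label{eqn:pinsker}
\Delta_\mu(x,m)\ge 2D^{-2}\|\hat a-g_\mu(m)\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
Bayes' formula gives
\[
\KL(q\|\mu^m)=\KL(q\|\mu)+\frac1{2\sigma^2}\int\|f-m\|^2dq+\log\rho_\mu(m)+\frac{d_m}2\log(2\pi\sigma^2).
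\]
If $\bar q=x$, the integral equals $\int\|f-\hat f\|^2dq+\|\hat f-m\|^2$. Taking the infimum over such $q$ proves \eqref{eqn:identity}. The choice $q=\mu^m$ gives the second claim. Finally, $\|\hat a-g_\mu(m)\|\le D\,\TV(q,\mu^m)$, so Pinsker's inequality gives \eqref{eqn:pinsker}.
\end{proof}
Thus $x_\mu(m)$ minimizes the Tikhonov functional on the left of \eqref{eqn:identity}. Up to a constant that does not depend on $\mu$, the minimum value is $-\log\rho_\mu(m)$. This normalization allows us to compare the penalties of different priors.

\subsection{Bayesian regularized data}
\begin{theorem}\label{thm:ident}
Under Assumption \ref{ass:basic}, let $\mu,\mu'$ be any two priors. Denote their measurement densities by $\rho,\rho'$, their CM operators by $g,g'$, and the laws of their records by $\nu,\nu'$.
\begin{enumerate}
\item[(i)] For every $c>0$,
\[
\int(d\nu-c\,d\nu')_+\ \ge\ \int(\rho-c\rho')_+\,dm .
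\]
\item[(ii)] The operators satisfy
\[
\int\|g-g'\|^2\rho\,dm\ \le\ 5D^2H^2(\nu,\nu').
\]
\end{enumerate}
In particular, $\nu_\mu$ determines $g_\mu$ and $\rho_\mu$. If $f$ is injective, it also determines $\mu$.
\end{theorem}
\begin{proof}
Put $t=\Rcal_{\mu'}-\Rcal_\mu$. The penalty $\Rcal_\mu$ is finite $\nu$-a.e., and $\Rcal_{\mu'}$ is finite $\nu'$-a.e. Hence $t$ is defined $(\nu+\nu')$-a.e., with values in $[-\infty,\infty]$. Let $r=\|g-g'\|^2/D^2\in[0,1]$. Subtracting two instances of \eqref{eqn:identity} gives, for every $m$,
\begin{equation}\label{eqn:dominate}
t(x_\mu(m))\ge\log\frac{\rho(m)}{\rho'(m)}+2r(m),\qquad
t(x_{\mu'}(m))\le\log\frac{\rho(m)}{\rho'(m)} .
\end{equation}
Therefore $\nu\{t>\log c\}\ge\rho\{\rho>c\rho'\}$ and $\nu'\{t>\log c\}\le\rho'\{\rho>c\rho'\}$. This proves (i).

By \eqref{eqn:dominate}, Cauchy--Schwarz, and the bound $e^{-2r}\le1-\frac45r$ on $[0,1]$,
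\[
\int e^{-t/2}d\nu\le\int\sqrt{\rho\rho'}\,e^{-r}\le\Big(1-\frac45\int r\rho\Big)^{1/2},
\qquad \int e^{t/2}d\nu'\le\int\sqrt{\rho\rho'}\le1 .
\]
The function $t$ is finite almost everywhere with respect to $\sqrt{d\nu\,d\nu'}$. A second application of Cauchy--Schwarz gives
\[
1-H^2(\nu,\nu')\le\Big(\int e^{-t/2}d\nu\int e^{t/2}d\nu'\Big)^{1/2}\le1-\frac15\int r\rho ,
\]
which is (ii).

If $\nu=\nu'$, then (i), (ii) and continuity give $\rho=\rho'$ and $g=g'$. The Fourier transform of $\rho$ determines the law of $f(a)$, and this law determines $\mu$ when $f$ is injective.
\end{proof}

\begin{remark}
By Blackwell's theorem on dichotomies \cite{blackwell}, part (i) says that every test between $\mu$ and $\mu'$ based on a measurement is matched by a test based on its record. In particular, $\TV$, $H$ and $\KL$ between $\nu$ and $\nu'$ are at least as large as between $\rho$ and $\rho'$. This is the reverse of the data processing inequality. It is possible because the processing depends on the prior.
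\end{remark}

The next proposition explains the restrictions in our setting.
\begin{proposition}\label{prop:limits}
Two different reconstruction operators can have the same output distribution in each of the following cases:
\begin{enumerate}
\item[(i)] $f$ is nonlinear and $\hat f$ is not stored;
\item[(ii)] the CM is computed with a prior that is unrelated to the true one;
\item[(iii)] the CM is replaced by the maximum a posteriori (MAP) solution under the true prior.
\end{enumerate}
\end{proposition}
\begin{proof}
Take $\sigma=1$.

(i) Let $f(a)=a_1+a_2^2$. Let $a_1=\pm1$ and $a_2=\pm s$ with independent fair signs, where $s\in\{1,2\}$. Then $g(m)=(\tanh(m-s^2),0)$, and its law does not depend on $s$.

(ii) Let $\Acal=\{-1,1\}$ and $f(a)=a$. Let the true prior be $\delta_s$, where $s=\pm1$, and let the solver use prior odds $e^{-2s}$ in favor of $1$. The output is $\tanh(m-s)=\tanh\xi$.

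(iii) Let $f(a)=a$, and give the points $-1,\frac12,1$ weights proportional to $e^t,\frac13,e^{-t}$, where $t\in[0,1]$. Since $-\log3+m/2-1/8<|m-t|-1/2$, the MAP solution is $\mathrm{sign}(m-t)$. The probability of $m>t$ is above $1/2$ at $t=0$ and below $1/2$ at $t=1$. For some $t\in(0,1)$ the output is therefore a fair sign. So is the output $\mathrm{sign}(m)$ under the uniform prior on $\{-1,1\}$.
\end{proof}

\section{Learning error analysis}\label{sec:error}
As in \cite{darol}, we test the learned operator on an independent measurement:
\[
\Elearn=\Ebb\int\|g_{\hmu}(m)-f^{-1}_{\mathrm{reg}}(m)\|^2\rho_0(m)\,dm .
\]
Write $P$ for integration against $\rho_0$, and $P_n$ for the average over the discarded measurements. Put $\bar\Delta_\mu=\frac1n\sum_i\Delta_\mu(x_i,m_i)$, so that $\Ebb\bar\Delta_0\le\Esol$. We may assume $\Esol<\infty$. If $\mu_0\in\Pcal$, then \eqref{eqn:train} and Lemma \ref{lem:identity} give
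\begin{align}
\bar\Delta_{\hmu}&\le P_n\log\frac{\rho_{\hmu}}{\rho_0}+\bar\Delta_0+\frac1n,\label{eqn:basic}\\
P_n\|g_{\hmu}-g_0\|^2&\le D^2\big(\bar\Delta_{\hmu}+\bar\Delta_0\big).\label{eqn:fit}
\end{align}
The supervised training error is thus controlled by a log-likelihood ratio, although the learner can evaluate neither quantity.

\subsection{Priors given by a generative network}
\begin{theorem}\label{thm:param}
Let $z$ be a latent random variable. Let $\Pcal$ consist of the laws of $G_\vartheta(z)\in\Acal$ for $\vartheta\in[0,1]^W$, and let $\mu_0\in\Pcal$. Suppose that $\Lambda\ge2$ satisfies the following conditions:
\begin{enumerate}
\item[(i)] $\sqrt{d_m}\le\Lambda$ and $\mathrm{diam}\,f(\Acal)\le\Lambda\sigma$;
\item[(ii)] for every $z$, the maps $\vartheta\mapsto G_\vartheta(z)/D$ and $\vartheta\mapsto f(G_\vartheta(z))/\sigma$ are $\Lambda$-Lipschitz with respect to $\|\vartheta\|_\infty$.
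\end{enumerate}
Then, with an absolute constant $C$, every solution of \eqref{eqn:train} satisfies
\[
\Elearn\le CD^2\Big(\frac{W\log(n\Lambda)}n+\Esol\Big).
\]
\end{theorem}
No injectivity or stability of the inverse problem is assumed. Appendix \ref{app:param} also treats records with small Euclidean errors, such as those from Monte Carlo averaging.

\subsection{Arbitrary priors}
We now remove all restrictions on the prior and use the smoothing property of the forward map.
\begin{assumption}[Smoothing of order $\alpha$]\label{ass:smooth}
There are $\alpha>1/2$, $\kappa>0$, a vector $f_*$ and an orthonormal basis $(e_j)$ of $\Rbb^{d_m}$ such that
\[
\sum_{j}j^{2\alpha}\ip{f(a)-f_*}{e_j}^2\le\kappa^2\sigma^2\qquad\text{for all }a\in\Acal .
\]
\end{assumption}
For example, this holds for a linear map on the unit ball whose singular values are at most $\kappa\sigma j^{-\alpha}$.

\begin{theorem}\label{thm:upper}
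Let Assumptions \ref{ass:basic} and \ref{ass:smooth} hold. Let $\Pcal$ be the class of all priors, or any class that contains $\mu_0$. For every $\epsilon>0$ there is a constant $C=C(\alpha,\kappa,\epsilon)$ such that every solution of \eqref{eqn:train} satisfies
\[
D^{-2}\Elearn+\Ebb H^2(\rho_{\hmu},\rho_0)\le Cn^{\epsilon}\Big(n^{-\frac{2\alpha+1}{2\alpha+2}}+\Esol\Big).
\]
\end{theorem}
\begin{remark}
The method does not use $\alpha$, $\kappa$ or the basis. The constant is independent of $d_a$, $d_m$ and $\mu_0$, but it grows rapidly with the signal-to-noise ratio $\kappa$.

When $d_m$ is large, even point-mass priors force the classical rate $n^{-2\alpha/(2\alpha+1)}$ for estimating $\rho_0$ from the measurements \cite{tsybakov}. In the worst case, the records therefore reveal the law of the measurements polynomially faster than the measurements themselves do.
\end{remark}

\begin{corollary}[Impedance tomography]\label{cor:eit}
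Fix $r\in(0,1)$ and $\Lambda>1$. Consider conductivities $a$ on the unit disk that equal $1$ outside the disk $B_r$, take values in $[\Lambda^{-1},\Lambda]$, and are piecewise constant on a given finite partition of $B_r$. Equip them with the $L^2$ norm. Let $f(a)$ be the matrix of the Dirichlet-to-Neumann map in the real Fourier basis, up to a given frequency. For every prior and every $\epsilon>0$, training \eqref{eqn:train} over all priors on exact records gives
\[
\Elearn\le C(r,\Lambda,\sigma,\epsilon)\,n^{-1+\epsilon}.
\]
The constant does not depend on the partition or on the frequency cutoff.
\end{corollary}
\begin{proof}
We use the standard decay estimate for this matrix, cf.\ \cite{mandache}. Let $u_j$ and $u_j^a$ be the solutions with conductivities $1$ and $a$ whose boundary value is a normalized mode of frequency $|j|$. An energy estimate for $u_j^a-u_j$ gives
\[
\|\nabla u_j^a\|_{L^2(B_r)}\le C\|\nabla u_j\|_{L^2(B_r)}=C\sqrt{|j|}\,r^{|j|}.
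\]
The $(j,k)$ entry of $f(a)-f(1)$ is $\int(a-1)\nabla u_j^a\cdot\nabla u_k$, so its modulus is at most $C\sqrt{|jk|}\,r^{|j|+|k|}$. If the entries are ordered by $|j|+|k|$, the $i$th is $O(e^{-c\sqrt i})$. Thus Assumption \ref{ass:smooth} holds for every $\alpha$, with $\kappa=\kappa(\alpha,r,\Lambda,\sigma)$. Apply Theorem \ref{thm:upper} with $\alpha$ large.
\end{proof}

\subsection{Lower bounds}
\begin{theorem}\label{thm:lower}
Fix $\alpha>1/2$, $\kappa>0$ and $\epsilon>0$. Let $\Acal$ be the unit ball of $\Rbb^d$, let $\sigma=1$, and let $f(a)=Aa$ with $A=\mathrm{diag}(\kappa j^{-\alpha})$. The following hold for all $n\ge n_0(\alpha,\kappa,\epsilon)$.
\begin{enumerate}
\item[(i)] If $d\ge n^\epsilon$, every operator $\hat g$ learned from $n$ exact records satisfies
\[
\sup_\mu\ \Ebb\int\|\hat g-g_\mu\|^2\rho_\mu\ \ge\ n^{-\frac{2\alpha+1}{2\alpha+2}-\epsilon}.
\]
\item[(ii)] If $d\ge n$, the same supremum is at least $1/2$ for every operator learned from $n$ measurements alone.
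\end{enumerate}
\end{theorem}
\begin{remark}
Theorems \ref{thm:upper} and \ref{thm:lower} determine the minimax exponent, but not the factor $n^{o(1)}$. We do not know whether the upper bound extends to $\alpha\le1/2$, and we do not treat an unknown forward map or noise level.
\end{remark}

\section{Appendix}
\subsection{Proof of Theorem \ref{thm:param}}\label{app:param}
\begin{proof}
We adapt the exponential moment argument of \cite{barron}. Let
\[
r_\vartheta=D^{-2}\|g_\vartheta-g_0\|^2\in[0,1],\qquad \ell_\vartheta=r_\vartheta-\log(\rho_\vartheta/\rho_0),
\]
and let $\hat\vartheta$ be the parameter of $\hmu$. By \eqref{eqn:basic} and \eqref{eqn:fit},
\begin{equation}\label{eqn:emploss}
\Ebb P_n\ell_{\hat\vartheta}\le2\Esol+1/n .
\end{equation}
For fixed $\vartheta$, Cauchy--Schwarz and the bound $e^{-r}\le1-r/2$ on $[0,1]$ give
\[
Pe^{-\ell_\vartheta/2}\le(Pe^{-r_\vartheta})^{1/2}\le e^{-Pr_\vartheta/4}.
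\]
Hence $\Ebb\exp(\frac n4Pr_\vartheta-\frac n2P_n\ell_\vartheta)\le1$. By Jensen's inequality, every finite set $\Theta$ of parameters satisfies
\begin{equation}\label{eqn:net}
\Ebb\max_{\vartheta\in\Theta}\,(Pr_\vartheta-2P_n\ell_\vartheta)\le\frac{4\log|\Theta|}n .
\end{equation}

Take for $\Theta$ a $\delta$-net of $[0,1]^W$, with $\delta=1/(n\Lambda^2)$ and $|\Theta|\le(2n\Lambda^2)^W$. Put
\[
\eta(m)=\Lambda\delta\Big(1+\sup_{a\in\Acal}\|f(a)-m\|/\sigma\Big),
\]
so that $P\eta\le3/n$ by condition (i). If $\|\vartheta-\vartheta'\|_\infty\le\delta$, the log-likelihood of each $z$ changes by at most $\eta(m)$. Consequently $|\log\rho_\vartheta-\log\rho_{\vartheta'}|\le\eta$, and the two posteriors of $z$ are within $2\eta$ in total variation. It follows that
\[
\|g_\vartheta-g_{\vartheta'}\|\le3D\eta,\qquad |r_\vartheta-r_{\vartheta'}|\le6\eta,\qquad|\ell_\vartheta-\ell_{\vartheta'}|\le7\eta .
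\]
Apply \eqref{eqn:net} to the net point nearest to $\hat\vartheta$, and use \eqref{eqn:emploss}.
\end{proof}

\begin{remark}
Equip lists of records with the squared norm $\frac1n\sum_i(\|\hat a_i\|^2/D^2+\|\hat f_i\|^2/\sigma^2)$. Suppose that the stored list is within a known distance $\tau$ of the exact one. In \eqref{eqn:train}, minimize also over lists within $\tau$ of the stored list. The exact list is feasible, and it lies within $2\tau$ of the selected list. Lemma \ref{lem:identity} then gives
\[
P_n\ell_{\hat\vartheta}\le10\tau^2+2\tau\Big(\frac1n\sum_i\|\hat f_i-m_i\|^2/\sigma^2\Big)^{1/2}+\frac1n ,
\]
where $\hat f_i$ is exact. By Jensen's inequality, $\Ebb\|\hat f_i-m_i\|^2\le\sigma^2d_m$. So Theorem \ref{thm:param} holds for this variant, with $\tau^2+\tau\sqrt{d_m}$ in place of $\Esol$.
\end{remark}

\subsection{Concentration estimates}\label{app:conc}
Let Assumption \ref{ass:smooth} hold, and fix $0<\delta\le\alpha-1/2$. After translating, rotating and rescaling the measurements, we have
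\[
m=\theta+\xi,\qquad\theta=Su(a),\qquad\|u(a)\|\le1,\qquad S=\mathrm{diag}(s_j),\quad s_j=\kappa j^{-\alpha}.
\]
Here $u(a)$ is an affine function of $f(a)$. Let $\gamma=N(0,I_{d_m})$, and let $\|\cdot\|_\gamma$ be the norm of $L^2(\gamma)$. Then $\rho_\mu=Z_\mu\gamma$, where
\[
Z_\mu=\int\ell_{Su(a)}\,d\mu(a),\qquad\ell_\theta(m)=e^{\ip\theta m-\|\theta\|^2/2}.
\]

Put $L=\sqrt{\log n}$. Constants $C$ depend only on $\alpha,\kappa,\delta$, and $X\lessapprox Y$ means $X\le e^{CL}Y$. Since $\|S\|_F\le C$, Gaussian concentration provides a constant $C_0$ such that the set $E=\{\|Sm\|\le C_0L\}$ satisfies
\[
\gamma(E^c)\le n^{-4},\qquad\rho_\mu(E^c)\le n^{-4}\quad\text{for every prior }\mu .
\]
There is $B=e^{CL}$ such that $B^{-1}\le Z_\mu\le B$ on $E$ for every prior.

\begin{lemma}\label{lem:norm}
With probability at least $1-2/n$, all $m_i$ lie in $E$, and
\[
\|F\|_\gamma^2\lessapprox P_n\|F\|^2+1/n
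\]
holds simultaneously for all functions $F(m)=\int c\,e^{\ip{Sv}m}d\pi(v,c)$. Here $\pi$ is any probability measure on pairs with $\|v\|\le2$ and $\|c\|\le1$, and $c$ lies in any Euclidean space.
\end{lemma}
\begin{proof}
Define the Hilbert-space valued feature map
\[
\varphi(m)=1_E(m)\big((Sm)^{\otimes k}/\sqrt{L^kk!}\big)_{k\ge0},\qquad\|\varphi\|^2\le K:=e^{C_0^2L}.
\]
Let $\Sigma=P(\varphi\otimes\varphi)$ and $\Sigma_n=P_n(\varphi\otimes\varphi)$. We claim that, with probability at least $1-1/n$,
\begin{equation}\label{eqn:cov}
\Sigma\preceq2\Sigma_n+\lambda I,\qquad\lambda=30K\log n/n .
\end{equation}
By passing to increasing finite-dimensional projections, it suffices to prove this for matrices. It is trivial if $p:=K/\lambda\le1$, so let $p>1$.

We use \cite[Theorem 7.7.1]{tropp}. It states that independent centered symmetric matrices with $X_i\preceq I$ and $\sum\Ebb X_i^2\preceq V$ satisfy
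\[
\mathbb P\Big\{\lambda_{\max}\Big(\sum X_i\Big)\ge t\Big\}\le\frac{4\,\mathrm{tr}V}{\|V\|}\exp\Big(-\frac{t^2/2}{\|V\|+t/3}\Big)\qquad\text{for }t\ge\sqrt{\|V\|}+\frac13 .
\]
Put $y_i=(\Sigma+\lambda I)^{-1/2}\varphi(m_i)$, $\Gamma=\Ebb y_iy_i^\top$ and $X_i=\Gamma-y_iy_i^\top$. Then $\|y_i\|^2\le p$, $\Gamma\preceq I$ and $\Ebb X_i^2\preceq p\Gamma$. Take for $V$ the matrix $np\Gamma$ with its top eigenvalue raised to $np$, and take $t=n/2$. The failure probability is at most $4(p+1)e^{-n/(10p)}\le1/n$. This proves \eqref{eqn:cov}.

On $E$ we have $F=T\varphi$, where
\[
T=\int c\otimes\big(v^{\otimes k}\sqrt{L^k/k!}\big)_{k\ge0}\,d\pi,\qquad\|T\|_F^2\le e^{4L}.
\]
Applying \eqref{eqn:cov} to each row of $T$, and using $\gamma\le B\rho_0$ on $E$, we obtain
\[
\int_E\|F\|^2d\gamma\le B\big(2P_n\|F\|^2+\lambda e^{4L}\big).
\]
Finally, $\|F\|_{L^4(\gamma)}\le e^{8\kappa^2}$. By Cauchy--Schwarz, the integral over $E^c$ is at most $Cn^{-2}$.
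\end{proof}

Split the coordinates into blocks $J_l=\{j\le d_m:2^l\le j<2^{l+1}\}$, $l\ge0$. For $\mathbf l=(l_1,\dots,l_k)$, write $|\mathbf l|=\sum_rl_r$ and $l_*=\max_rl_r$. Both are zero when $k=0$.

\begin{lemma}\label{lem:product}
Let $b$ be a measurable function with $|b|\le1$. Then
\[
\Ebb\sup_{v_1,\dots,v_k}\Big|(P_n-P)\Big(b(m)\prod_{r=1}^k\ip{v_r}m\Big)\Big|\le A_k\Big(\frac{2^{l_*/2}}{\sqrt n}+\frac{2^{|\mathbf l|/2}}n\Big),
\]
where $v_r$ ranges over the unit ball of $\Rbb^{J_{l_r}}$, $A_0=1$, and $A_k=(C(L+\sqrt k))^k$.
\end{lemma}
\begin{proof}
The case $k=0$ is a variance bound. For $k\ge1$, symmetrization bounds the left side by
\[
\frac2n\,\Ebb\sup_{v_1,\dots,v_k}\Big|\sum_i\varsigma_i\,b(m_i)\prod_r\ip{v_r}{m_i}\Big|,
\]
where the $\varsigma_i$ are independent fair signs. As in \cite{alpt}, we treat moderate and large values separately. Write $\ip v{m_i}=c_i(v)+z_i(v)$, where $c_i(v)$ is the value clipped to $[-L_0,L_0]$ and $L_0=\kappa+2L$. Since $m_i=\theta_i+\xi_i$ with $\|\theta_i\|\le\kappa$, we have $|z_i(v)|\le(|\ip v{\xi_i}|-2L)_+$. For $v$ in the unit ball of $\Rbb^{J_l}$, it follows that
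\[
\|(z_i(v))_i\|\le Y_l:=\sup_{\|v\|\le1,\ \|y\|\le1}\Big(\sum_iy_i\ip v{\xi_i}-2L\|y\|_1\Big).
\]

The increments of the Gaussian part are dominated by those of $\sqrt2(\ip v\zeta+\ip y{\zeta'})$, where $\zeta,\zeta'$ are independent standard Gaussian vectors. The Sudakov--Fernique inequality for processes with equal means \cite[Theorem 2.2.3]{adler} gives
\[
\Ebb Y_l\le\sqrt2\,2^{l/2}+\big(2n\,\Ebb(|\zeta_1'|-\sqrt2L)_+^2\big)^{1/2}\le\sqrt2\,2^{l/2}+\sqrt2 .
\]
The variable $Y_l$ is nonnegative and is a $1$-Lipschitz function of $(\xi_i)$. Therefore $(\Ebb Y_l^k)^{1/k}\le C\sqrt k\,2^{l/2}$.

Now expand the product into $2^k$ terms, indexed by the set $I$ of factors that contribute a $z$. We bound the expected supremum of each signed sum over $i$.
\begin{itemize}
\item Let $I=\emptyset$. The product of the clipped arguments is $\sqrt kL_0^{k-1}$-Lipschitz on $\Rbb^k$. It is odd in $v_1$, so the absolute value can be dropped. The vector contraction inequality \cite{maurer} replaces a Lipschitz function by its arguments, each with independent signs, at a cost of $\sqrt2$ times the Lipschitz constant. The resulting bound is
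\[
\sqrt{2k}\,L_0^{k-1}\sum_r\Ebb\Big\|\sum_i\varsigma_i(m_i)_{J_{l_r}}\Big\|\le Ck^{3/2}L_0^{k-1}\sqrt n\,2^{l_*/2}.
\]
\item If $I=\{r\}$, Cauchy--Schwarz gives the bound $L_0^{k-1}\sqrt n\,\Ebb Y_{l_r}$.
\item If $|I|\ge2$, then $\sum_i\prod_{r\in I}|z_i(v_r)|\le\prod_{r\in I}Y_{l_r}$. H\"older's inequality gives the bound $L_0^{k-|I|}(C\sqrt k)^{|I|}2^{|\mathbf l|/2}$.
\end{itemize}
Summing over $I$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:process}
Let $b=1_E/Z_0$ and $\beta=(2\alpha+1)/(2\alpha+2)$. There are random variables $X_1,X_2\ge0$ with $\Ebb(X_1^2+X_2)\lessapprox n^{\delta-\beta}$ such that, for every prior $\mu$, the function $h=Z_\mu-Z_0$ satisfies
\[
|(P_n-P)(bh)|\le X_1\|S^{-1}\nabla h\|_\gamma+X_2 .
\]
\end{lemma}
\begin{proof}
We use Wick products \cite[Chapter 3]{janson}. For a list $\mathbf j=(j_1\ge\dots\ge j_k)$, let $H_{\mathbf j}$ be the polynomial $\wick{m_{j_1}\cdots m_{j_k}}$, normalized in $L^2(\gamma)$. These polynomials form the Hermite basis. Since $\int h\,d\gamma=0$, we have $h=\sum h_{\mathbf j}H_{\mathbf j}$, summed over nonempty lists, and
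\begin{equation}\label{eqn:sobolev}
\|S^{-1}\nabla h\|_\gamma^2=\sum_{\mathbf j}h_{\mathbf j}^2\sum_rs_{j_r}^{-2}\ge\sum_{\mathbf j}h_{\mathbf j}^2s_{j_1}^{-2}.
\end{equation}
The Hermite series of $h$ and of $\ell_\theta$ converge absolutely at each point, and also in $L^2(\gamma)$. So we may apply $(P_n-P)(b\,\cdot)$ term by term.

Give each coordinate $j\in J_l$ the weight $\varpi(j)=T2^l$. Here $T=T(\delta)\ge1$ is chosen so that $\sum_j\varpi(j)^{-1-\delta}\le1/2$. Put $M=n^{1/(2\alpha+2)}$. Call a nonempty list \emph{low} if $\prod_{r\ge2}\varpi(j_r)\le M$, and \emph{high} otherwise. The largest coordinate $j_1$ is omitted from this product.

\emph{Low terms.} The number of possible tails $(j_2,\dots,j_k)$ of low lists is at most
\[
M^{1+\delta}\sum_{k\ge0}\Big(\sum_j\varpi(j)^{-1-\delta}\Big)^k\le2M^{1+\delta}.
\]
Put $\zeta_{\mathbf j}=(P_n-P)(bH_{\mathbf j})$. Then $\Ebb\zeta_{\mathbf j}^2\le n^{-1}\int_EH_{\mathbf j}^2Z_0^{-1}d\gamma\le B/n$. Define $X_1^2=\sum_{\mathrm{low}}s_{j_1}^2\zeta_{\mathbf j}^2$. By \eqref{eqn:sobolev}, the low terms contribute at most $X_1\|S^{-1}\nabla h\|_\gamma$. Moreover,
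\[
\Ebb X_1^2\le2B\|S\|_F^2M^{1+\delta}/n\lessapprox n^{\delta-\beta}.
\]

\emph{High terms.} Whether a list is high depends only on its block indices $\mathbf l$. The expansion $\ell_\theta=\sum_k\wick{\ip\theta m^k}/k!$ and multilinearity show that the high part of $\ell_\theta$ is
\[
\ell_\theta^{\mathrm{hi}}=\sum_k\frac1{k!}\sum_{\mathbf l\ \mathrm{high}}\wick{\prod_{r=1}^k\ip{\theta_{J_{l_r}}}m}.
\]
The inner sum runs over ordered $k$-tuples with $T^{k-1}2^{|\mathbf l|-l_*}>M$. Since $h$ is a difference of two mixtures of the $\ell_\theta$, its high terms contribute at most
\[
X_2:=2\sup_{\|u\|\le1}\big|(P_n-P)(b\,\ell^{\mathrm{hi}}_{Su})\big|.
\]

For $\theta=Su$ we have $\|\theta_{J_l}\|\le\kappa2^{-\alpha l}$. A Wick product of $k$ linear forms is a signed sum over partial matchings. Each matched pair contributes an inner product, and the unmatched forms are multiplied in the ordinary way. There are $k!/(2^ii!(k-2i)!)$ matchings with $i$ pairs. Applying Lemma \ref{lem:product} to each of them, with the function $b/B$, gives
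\[
\Ebb X_2\le2B\sum_k\kappa^kW_k\sum_{\mathbf l\ \mathrm{high}}2^{-\alpha|\mathbf l|}\Big(\frac{2^{l_*/2}}{\sqrt n}+\frac{2^{|\mathbf l|/2}}n\Big),
\qquad W_k=\sum_{2i\le k}\frac{A_{k-2i}}{2^ii!(k-2i)!}.
\]
Because $\delta\le\alpha-1/2$, every high tuple satisfies
\[
2^{-\alpha|\mathbf l|+l_*/2}\le2^{-\delta|\mathbf l|}2^{-(\alpha-\delta)(|\mathbf l|-l_*)}\le2^{-\delta|\mathbf l|}T^{\alpha k}M^{\delta-\alpha},
\qquad2^{(1/2-\alpha)|\mathbf l|}\le2^{-\delta|\mathbf l|}.
\]
The sum of $2^{-\delta|\mathbf l|}$ over all $k$-tuples is at most $(1-2^{-\delta})^{-k}$. For any constant $C_1>0$,
\[
\sum_kC_1^kW_k=e^{C_1^2/2}\sum_r\frac{C_1^rA_r}{r!}\lessapprox1,
\]
since $A_r\le(2C)^r(L^r+r^{r/2})$. Hence $\Ebb X_2\lessapprox M^{\delta-\alpha}n^{-1/2}+n^{-1}$. Finally, $M^{-\alpha}n^{-1/2}=n^{-\beta}$ and $M\le n$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
\begin{proof}
Use the notation of Appendix \ref{app:conc} with $\delta=\min\{\epsilon/2,\alpha-1/2\}$. The event of Lemma \ref{lem:norm} fails with probability at most $2/n$, and both normalized errors are at most $1$. So we may work on that event. Put
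\[
h=Z_{\hmu}-Z_0,\qquad w=h/Z_0,\qquad\eta=\bar\Delta_0+\frac1n,\qquad V=\bar\Delta_{\hmu}+\frac{P_nw^2}{2B^2}+\eta .
\]

\emph{Likelihood bound.} On $E$ we have $1+w\le B^2$, and hence $\log(1+w)\le w-w^2/(2B^2)$. Inequality \eqref{eqn:basic} gives $V\le P_nw+2\eta$. Also $P_nw=P_n(bh)$ and $P(bh)=\rho_{\hmu}(E)-\rho_0(E)\le n^{-4}$. By Lemma \ref{lem:process},
\begin{equation}\label{eqn:V}
V\le X_1\|S^{-1}\nabla h\|_\gamma+X_2+3\eta .
\end{equation}

\emph{Gradient bound.} This step uses information that the measurements alone would not supply. Let $U_\mu(m)=\int u\,d\mu^m$. Since $u$ is affine in $f$, a record determines the mean of $u$. The proof of \eqref{eqn:pinsker} and \eqref{eqn:fit} therefore applies to $u$, whose range has diameter at most $2$. It gives
\[
P_n\|U_{\hmu}-U_0\|^2\le4(\bar\Delta_{\hmu}+\bar\Delta_0)\le4V .
\]
We also have
\[
S^{-1}\nabla h=\int u\,\ell_{Su}\,d(\hmu-\mu_0)=Z_{\hmu}(U_{\hmu}-U_0)+wZ_0U_0 .
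\]
The last expression shows that $P_n\|S^{-1}\nabla h\|^2\lessapprox V$. The middle expression shows that Lemma \ref{lem:norm} applies to $\frac12S^{-1}\nabla h$. Thus $\|S^{-1}\nabla h\|_\gamma^2\lessapprox V$. Substituting this into \eqref{eqn:V} yields
\begin{equation}\label{eqn:Vfinal}
V\lessapprox X_1^2+X_2+\eta .
\end{equation}

\emph{Generalization.} The function
\[
F=\frac{Z_{\hmu}Z_0(g_{\hmu}-g_0)}D=\iint\frac{a-a'}D\,\ell_{Su(a)}\ell_{Su(a')}\,d\hmu(a)\,d\mu_0(a')
\]
also has the form required in Lemma \ref{lem:norm}. By \eqref{eqn:fit}, $P_n\|F\|^2\le B^4V$. Therefore
\[
D^{-2}P\|g_{\hmu}-g_0\|^2\le B^3\|F\|_\gamma^2+n^{-4}\lessapprox V .
\]
By \eqref{eqn:sobolev}, $\|h\|_\gamma\le\kappa\|S^{-1}\nabla h\|_\gamma$. Hence
\[
2H^2(\rho_{\hmu},\rho_0)\le B\|h\|_\gamma^2+2n^{-4}\lessapprox V .
\]
Take expectations in \eqref{eqn:Vfinal}. The theorem follows from Lemma \ref{lem:process}, the bound $\Ebb\eta\le\Esol+1/n$, and $e^{CL}\le C'n^{\epsilon/2}$.
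\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
\begin{proof}
For (ii), take the priors $\delta_{e_d}$ and $\delta_{-e_d}$. Their operators are the constants $\pm e_d$. Count the test measurement as an additional sample. The two laws of the $n+1$ measurements have relative entropy $2(n+1)\kappa^2d^{-2\alpha}$, which tends to zero for $d\ge n$. Every vector $y$ satisfies $\|y-e_d\|^2+\|y+e_d\|^2\ge2$. So the average of the two risks is at least $1-\TV\ge1/2$ for large $n$.

For (i), we perturb the moments of a high order $k$. Fix $k\ge3$, and let constants depend on $\alpha,\kappa,k$.

\emph{The priors.} Let $N\le d$ be large, and put
\[
M=\binom Nk,\qquad b=\kappa N^{-\alpha-1/2}\le\frac12,\qquad\delta=\frac1{8N^{3/2}\sqrt M}.
\]
For signs $\omega=(\omega_I)$ indexed by the $k$-subsets of $\{1,\dots,N\}$, define
\[
w_\omega(y)=\delta\sum_{|I|=k}\omega_I\prod_{j\in I}y_j .
\]
By Hoeffding's inequality and a union bound, a fraction at least $1-2^{N+1}e^{-2N}\ge1/2$ of all $\omega$ satisfy $|w_\omega|\le1/(4N)$ on $\{\pm1\}^N$. By multilinearity, such $\omega$ satisfy
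\begin{equation}\label{eqn:cube}
|w_\omega|\le\frac1{4N},\qquad|\partial_jw_\omega|\le\frac1{4N}\qquad\text{on }[-1,1]^N .
\end{equation}
A Hamming ball of radius $M/4$ contains a fraction at most $e^{-M/8}$ of all sign vectors. A greedy choice therefore gives a set $\Omega$ of vectors satisfying \eqref{eqn:cube}, with $|\Omega|\ge\frac12e^{M/8}$ and pairwise distances at least $M/4$.

For $z\in\{\pm1\}^N$, let $a(z)$ solve $Aa(z)=(bz,0)$. Then $\|a(z)\|\le1$. Let $\mu_\omega$ give mass $2^{-N}(1+w_\omega(z))$ to $a(z)$. The measurement coordinates beyond $N$ affect neither the records nor the operators, so we suppress them.

Let $\rho_*$ be the measurement density under uniform $z$, and put $y_j=\tanh(bm_j)$. Then
\[
\rho_\omega=(1+w_\omega(y))\rho_*,\qquad\tfrac34I\preceq-\nabla^2\log\rho_*\preceq I .
\]
In particular, $\rho_*/2\le\rho_\omega\le2\rho_*$. Under $\rho_*$, the $y_j$ are i.i.d.\ and symmetric, and $\tau:=\Ebb_*y_j^2$ satisfies $cb^2\le\tau\le2b^2$.

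\emph{Information in one record.} Fix $\omega\in\Omega$ and write $w=w_\omega$. Let $y^{j,\pm}$ be $y$ with its $j$th entry replaced by $\pm1$. Computing the posterior odds of $z_j$ gives
\[
\Ebb_\omega[z_j\mid m]=\tanh\big(b(m_j+v_j(m))\big),\qquad v_j=\frac1{2b}\log\frac{1+w(y^{j,+})}{1+w(y^{j,-})}.
\]
The record is thus a function of $m+v(m)$, and this function does not depend on $\omega$. We may give the learner $m+v(m)$ itself. Call its law $Q_\omega$.

We have $\partial v_j/\partial m_j=0$, and for $i\ne j$,
\begin{equation}\label{eqn:v}
|v_j|\le\frac2b|\partial_jw(y)|,\qquad\Big|\frac{\partial v_j}{\partial m_i}\Big|\le|\partial_iw(y^{j,+})|+|\partial_iw(y^{j,-})|\le\frac1{2N}.
\end{equation}
So the Jacobian $J$ of $v$ has trace zero and operator norm at most $1/2$. The map $m\mapsto m+v(m)$ is a diffeomorphism, and the power series of the logarithm gives $-\log\det(I+J)\le\|J\|_F^2$. A change of variables and Taylor's formula yield
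\begin{align*}
\KL(Q_\omega\|\rho_*)&=\Ebb_\omega\Big[\log(1+w)+\log\frac{\rho_*(m)}{\rho_*(m+v)}-\log\det(I+J)\Big]\\
&\le\Ebb_\omega\Big[w-\ip{\nabla\log\rho_*}v+\tfrac12\|v\|^2+\|J\|_F^2\Big].
\end{align*}
Here $\Ebb_\omega w=\Ebb_*w^2$. Since $\mathrm{div}\,v=0$, integration by parts and \eqref{eqn:v} give
\[
-\Ebb_\omega\ip{\nabla\log\rho_*}v=\Ebb_*\ip{\nabla_mw}v\le2\sum_j\Ebb_*(\partial_jw)^2 .
\]
Distinct multilinear monomials in $y$ are orthogonal under $\rho_*$. Therefore
\[
\Ebb_*w^2=\delta^2M\tau^k,\qquad\Ebb_*(\partial_jw)^2\le\delta^2M\tau^{k-1},\qquad\Ebb_*\big(\partial_iw(y^{j,\pm})\big)^2\le\delta^2M\tau^{k-2}.
\]
Combining these estimates gives
\begin{equation}\label{eqn:KL}
\KL(Q_\omega\|\rho_*)\le CN^2\delta^2M\tau^{k-2}\le C\tau^{k-2}.
\end{equation}

\emph{Separation of the operators.} For distinct $\omega,\omega'\in\Omega$, put
\[
\Gamma=w_\omega-w_{\omega'},\qquad\phi=\log\frac{1+w_\omega}{1+w_{\omega'}} .
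\]
Since $\nabla\log\rho_\omega=Ag_\omega-m$, we have $A(g_\omega-g_{\omega'})=\nabla_m\phi$. We also have $\Ebb_*\Gamma=0$ and $\phi\Gamma\ge\Gamma^2/2$. By Cauchy--Schwarz,
\[
\mathrm{Var}_*\phi\ge\tfrac14\Ebb_*\Gamma^2\ge\tfrac14\delta^2M\tau^k .
\]
The Poincar\'e inequality for the strongly log-concave density $\rho_*$ now gives
\begin{equation}\label{eqn:sep}
\Ebb_*\|g_\omega-g_{\omega'}\|^2\ge\frac3{4\kappa^2}\mathrm{Var}_*\phi\ge cN^{-3-(2\alpha+1)k}.
\end{equation}

\emph{Conclusion.} Choose $N=\lceil C_1n^{1/((2\alpha+2)(k-2))}\rceil$ with $C_1$ large. Since $M\ge(N/k)^k$, inequality \eqref{eqn:KL} gives $n\,\KL(Q_\omega\|\rho_*)\le\frac14\log|\Omega|$, and $|\Omega|\ge16$. By Fano's inequality \cite{tsybakov}, every guess of a uniformly chosen $\omega\in\Omega$ is wrong with probability at least $1/2$.

Apply this to the $g_\omega$ nearest to $\hat g$ in $L^2(\rho_*)$. With \eqref{eqn:sep} and $\rho_\omega\ge\rho_*/2$, we obtain
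\[
\max_{\omega\in\Omega}\ \Ebb\int\|\hat g-g_\omega\|^2\rho_\omega\ \ge\ c\,n^{-\frac{(2\alpha+1)k+3}{(2\alpha+2)(k-2)}}.
\]
The fraction in the exponent tends to $(2\alpha+1)/(2\alpha+2)$ as $k\to\infty$. Choose $k$ so large that the difference is below $\epsilon/2$ and that $1/((2\alpha+2)(k-2))<\epsilon$. Then $N\le n^\epsilon\le d$ for all large $n$, and (i) follows.
\end{proof}

\end{document}
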